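# Randomly-Stopped Secret Keys from Memoryless Sources with a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties observe $n$ i.i.d. samples of a pair $(X,Y)$ with a known distribution on finite alphabets, and agree on a key in front of an eavesdropper who sees only their discussion. Known variable-length schemes fall short of $nI(X;Y)$ by terms of order $\log n+\log(1/\epsilon)$, where $\epsilon$ is the error probability, partly because they sacrifice key bits to check that the keys agree. We ask whether this check has to be paid for. For the randomly-stopped keys of Zhou and Li, we show that the optimal average length is $nI(X;Y)+O(1)$ for every such source, whenever $\epsilon$ is at least a fixed inverse polynomial in $n$. More generally, the gap is $O(1+\log(1/\epsilon)/\log n)$ for $\epsilon\ge 2^{-n^c}$. The constants depend on the source, and the scheme is interactive and not computationally efficient.

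## I. Introduction

In secret key agreement, Alice and Bob turn correlated observations into a common key by public discussion. For $n$ i.i.d. samples of $(X,Y)$, the optimal key rate is $I(X;Y)$ [1], [2]. For fixed-length keys, the second-order term is generally of order $\sqrt n$ [3].

Variable-length keys avoid this term. Write $I$ for the mutual information between the two observations. Li and Anantharam [4] achieved the average length $I-3\log(I+1)-2\log(1/\epsilon)-15$ with a key that is nearly uniform given its length. Zhou and Li [5] required instead that the key be a randomly-stopped sequence of fair bits. They achieved
$$I-2\log(I+1)-\log\lceil 1/\epsilon\rceil-9.04,$$
proved the upper bound $I+\log 3+1$, and left open whether the logarithmic gap can be removed. To our knowledge, no better bound has been published for general i.i.d. sources.

There is a reason to expect both logarithms to remain. The usual way to bring the probability of disagreement down to $\delta$ is to disclose $\log(1/\delta)$ redundant hash bits, each of which costs one bit of key. Moreover, the length in [5] is counted only when the keys agree, so disagreement forfeits about $\delta I$ bits. Even for a fixed $\epsilon$, this suggests a loss of $\min_\delta(\delta I+\log(1/\delta))\approx\log I$.

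In this paper, we ask: *can the parties confirm that their keys agree without spending key bits on the confirmation?* For finite memoryless sources they can, up to a constant. We show that the average length
$$nI(X;Y)-C\left(1+\frac{\log(1/\epsilon)}{\log n}\right)$$
is achievable for $n\ge2$ and $\epsilon\ge2^{-n^c}$, where $c,C>0$ depend only on the source (Theorem 9). For constant or polynomially small $\epsilon$, both logarithms disappear, and the optimal length is determined up to an additive constant. Since the constants depend on the source, we make no claim about arbitrary one-shot sources.

As an informal example, let $X,Y$ be fair signs with $\mathbb E[XY]=\rho\in(0,1)$. Suppose Bob has a list of candidates for Alice's sequence $\mathbf X$, and wants to know whether $\mathbf X$ is on it. He publishes a random sign for every sequence $\mathbf x$, with mean
$$\tfrac12(x_i-\rho Y_i)\ \text{ on the list},\qquad \tfrac12(1-\rho^2)x_i\ \text{ off the list}.$$
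Alice answers with the sign at $\mathbf X$. Given $X_i$, the two means agree on average, which will let us hide the list from the eavesdropper. Given $Y_i$, they differ. If $\mathbf X$ is on the list, the answer looks fair to Bob and eliminates half of his candidates, so it is a bit that he needed anyway. If $\mathbf X$ is off the list, the answer is correlated with $Y_i$. Repeating this at different positions $i$ tests the list without redundant bits.

Two neighbouring problems do have a logarithmic term for memoryless models. Exact synthesis of a nonsingular full-support channel costs $nI(X;Y)+(\frac12+o(1))\log n$ bits [6]. Variable-length feedback codes of average length $n$, over a full-support channel of positive capacity, lose a positive multiple of $\max\{\log n,\log(1/\epsilon)\}$ when $\epsilon$ is constant or polynomially small [7]. The definition of the key also matters: under the criterion of [4] with $\epsilon=1/n$, a loss of $\frac12\log n$ can be unavoidable (Proposition 11).

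### Other Previous Works

Sending hash bits until the receiver can decode is standard in interactive compression [8], [9], and is used for key agreement in [3], [4]. Our levels are the spectrum slices of [3], and the random set in Section III follows [4]. Alternating a search with a confirmation phase goes back to Yamamoto and Itoh [10]. Lemma 8 is a second-moment argument of the kind used for soft covering [11]. The new ingredient is that Bob's hash functions depend on his observation, in a hidden way, so that the same answers serve both for decoding and for confirmation.

### Notations

Logarithms are binary. The pair $(X,Y)$ has distribution $p$ on a finite set $\mathcal X\times\mathcal Y$, with positive marginals, and $h:=H(X|Y)$. Bold letters denote sequences, and $p$ also denotes the product distributions. A *sign* is an element of $\{-1,+1\}$. Constants in $O(\cdot)$ depend only on $p$ unless stated otherwise.

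## II. Randomly-Stopped Secret Key

We use the setting of [5]. A random string $K\in\{0,1\}^*$ is *randomly stopped* if its $i$-th bit is fair, given that this bit exists and given the preceding bits, for every $i$.

Alice observes $\mathbf X$ and Bob observes $\mathbf Y$, which together form $n$ i.i.d. samples from $p$. Using private randomness, they exchange public messages until they agree to stop. They then output $K_A$ and $K_B$. The scheme *achieves* $(\epsilon,\ell)$ if there is a string $K$, randomly stopped given each value of the transcript, such that
$$\mathbb P(K_A=K_B=K)\ge1-\epsilon,\qquad \mathbb E\big[|K|\,\mathbf 1\{K_A=K_B=K\}\big]\ge\ell .$$
Let $\ell_n^*(\epsilon)$ be the supremum of the achievable $\ell$. We use two results of [5].

- *Converse* [5, Prop. 3]. For every $\epsilon$, we have $\ell_n^*(\epsilon)\le nI(X;Y)+\log3+1$.
- *Extraction* [5, Lemma 5 and proof of Thm. 6]. For every discrete $U$, there are a random variable $W'$ with $H(W')=2$ and a string $K=f_{W'}(U)$ of length $-\log p(U|W')$ that is randomly stopped given $W'$.

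By the second result, it suffices to let Bob learn $\mathbf X$ with little leakage.

**Lemma 1.** *Suppose that, after a discussion $W$, Bob has an estimate $\hat{\mathbf X}$ with $\mathbb P(\hat{\mathbf X}\ne\mathbf X)\le\delta$. Then $(\delta,\ H(\mathbf X|W)-3-\delta n\log|\mathcal X|)$ is achievable with $K=K_A$.*

*Proof.* Alice applies the extraction result to the law of $\mathbf X$ given $W$, publishes $W'$, and outputs $K$. Bob applies the same map to $\hat{\mathbf X}$. We have $\mathbb E|K|\ge H(\mathbf X|W)-2$ and
$$\mathbb E\,2^{|K|}=\mathbb E[1/p(\mathbf X|W,W')]\le|\mathcal X|^n.$$
Since $t\le2^t$, we also have $|K|\le n\log|\mathcal X|+2^{|K|}/|\mathcal X|^n$. Hence $\mathbb E[|K|\mathbf 1\{\hat{\mathbf X}\ne\mathbf X\}]\le\delta n\log|\mathcal X|+1$. ∎

A short list can be resolved by ordinary hashing.

**Lemma 2.** *Suppose Alice holds $U$ and Bob holds a finite list $\mathcal L$. Let $L=|\mathcal L\setminus\{U\}|$. There is a further discussion after which Bob outputs $U$ whenever $U\in\mathcal L$, and which increases the mutual information between $\mathbf X$ and the transcript by at most $2\log(1+\mathbb EL)+5$.*

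*Proof.* Bob says "stop" if at most one candidate remains. Otherwise he publishes a fresh uniformly random sign function, Alice announces its value at $U$, and Bob deletes the candidates that disagree. The number $N$ of rounds satisfies $\mathbb P(N>t\mid L)\le L2^{-t}$, so $\mathbb EN\le\log(1+\mathbb EL)+2$. The new transcript is determined by an independent sequence of functions and a prefix-free string of $2N+1$ bits. It therefore leaks at most $2\mathbb EN+1$. ∎

We treat singular sources first, and then all other sources.

## III. Singular Source Model

Call $p$ *singular* if there is a function $f$ with $p(x|y)=f(x)$ whenever $p(x,y)>0$. This is the notion in [6], applied to the channel from $Y$ to $X$. It includes the case $X=Y$.

**Theorem 3.** *If $p$ is singular, then $(0,\ nI(X;Y)-10)$ is achievable with $K=K_A$.*

*Proof.* Let $f(\mathbf x)=\prod_if(x_i)$. Alice publishes a set that contains $\mathbf X$, and contains each other $\mathbf x$ independently with probability $f(\mathbf x)$. Compare this with the law under which every $\mathbf x$ is included independently with probability $f(\mathbf x)$. The likelihood ratio is $1/f(\mathbf X)$, so the leakage is at most $\mathbb E\log(1/f(\mathbf X))=nh$.

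Bob lists the members $\mathbf x$ of the set with $p(\mathbf x|\mathbf Y)>0$. His list contains $\mathbf X$, and the expected number of other members is at most $\sum_{\mathbf x}p(\mathbf x|\mathbf Y)=1$. Lemma 2 adds at most $7$ bits of leakage, and Lemma 1 applies with $\delta=0$. ∎

## IV. Nonsingular Source Model

Now suppose there are $x_0,y_0,y_1$ with $0<p(x_0|y_0)<p(x_0|y_1)$. Alice appends an independent $\mathrm{Bern}(1/3)$ bit to each of her samples, and we let $p$ denote the resulting source. It is still nonsingular and has the same mutual information. In addition, every $p(\cdot|y)$ is now nonuniform on its support, and $h>0$.

Define
$$\psi(y)=p(x_0|y),\qquad \theta(x,y)=\tfrac12\big(\mathbf 1\{x=x_0\}-\psi(y)\big),\qquad \phi(x)=\mathbb E[\theta(X,Y)\mid X=x].$$
Then $|\theta|,|\phi|\le\frac12$. Using $\mathbb E[\mathbf 1\{X=x_0\}\psi(Y)]=\mathbb E[\psi(Y)^2]$, we get
$$\mathbb E[\theta(X,Y)\mid Y]=0,\qquad \mathbb E[\phi(X)\psi(Y)]=\tfrac12\,\mathbb E\,\mathrm{Var}(\psi(Y)\mid X)=:2\mu. \tag{1}$$
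Nonsingularity gives $\mu>0$. Set $\lambda=\mu^2/16$ and $\kappa=\lambda/50<0.01$.

**Theorem 4.** *For all sufficiently large $m$ and all integers $B$ with $1/\kappa\le B\le m^\kappa$, there is a discussion on $mB$ samples after which Bob recovers $\mathbf X$ with error probability at most $m^{-\kappa B}$, and whose transcript has mutual information at most $mBh+O(B)$ with $\mathbf X$.*

Throughout the proof, $m$ is large in terms of $p$.

### A. Parameters

Split the samples into $B$ blocks $(\mathbf X_b,\mathbf Y_b)$ of length $m$. Let
$$k=\lfloor0.05\log m\rfloor,\qquad D=\lfloor m^{0.03}\rfloor,\qquad t_0=\lfloor mh-2m^{0.6}\rfloor .$$
The first $2Dk$ positions of each block are its *probes*.

The *level* of a candidate $\mathbf x\in\mathcal X^m$ given $\mathbf y$ is $\tau(\mathbf x,\mathbf y)=\lceil-\log p(\mathbf x|\mathbf y)\rceil$. Write $\tau_b=\tau(\mathbf X_b,\mathbf Y_b)$ and $\boldsymbol\tau=(\tau_1,\dots,\tau_B)$. Let
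$$\mathcal J=\{j\in\mathbb Z:|j-mh|\le m^{0.6}\},\qquad r_j=\Big\lceil\log\Big(\sqrt m+\frac{(j-mh)^2}{\sqrt m}\Big)\Big\rceil .$$
Since $\mathbb E(\tau_b-mh)^2=O(m)$,
$$\sum_j2^{-r_j}=O(1),\qquad \mathbb E\,2^{r_{\tau_b}}=O(\sqrt m),\qquad \max_{j\in\mathcal J}2^{r_j}=O(m^{0.7}). \tag{2}$$

Let $\mathcal T$ be the event that the joint type of every block is within $m^{-0.45}$ of $p$ in every entry. Hoeffding's inequality gives $\mathbb P(\mathcal T^c)\le2^{-m^{0.1}}$. On $\mathcal T$, every $\tau_b$ lies in $\mathcal J$.

Uniformly in $j$ and in the conditioning values,
$$\mathbb P(\tau_b=j\mid\mathbf Y_b=\mathbf y,\ \text{probes of }\mathbf X_b)=O(m^{-1/2}), \tag{3}$$
$$\mathbb P(\tau_b=j\mid\mathbf X_b=\mathbf x,\ \text{probes of }\mathbf Y_b)=O(m^{-1/2}). \tag{4}$$
Here (3) holds for every $\mathbf y$, and (4) holds for every $\mathbf x$ that can occur on $\mathcal T$. Indeed, in both cases $-\log p(\mathbf X_b|\mathbf Y_b)$ is a sum of independent bounded terms, and $\Omega(m)$ of them have variance bounded away from zero. For (3) these are all the non-probe positions, and for (4) they are the non-probe positions with $x_i=x_0$. The Berry–Esseen theorem gives both bounds.

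### B. The Scheme

A *table* of block $b$ is a function from $\mathcal X^m$ to signs, published by Bob. He draws its entries independently. Each entry has a publicly known *default mean*, unless Bob *plants* it by using another mean.

**Search in block $b$.** In round $t=1,2,\dots$, Bob publishes a table with default mean $0$, and Alice answers with its entry at $\mathbf X_b$. Each level $j\in\mathcal J$ is *active* in the $r_j$ rounds
$$j-2k-r_j<t\le j-2k,$$
all of which come after round $t_0$. For each level $j$, Bob does the following.

- Just before the first active round, he forms the list of all candidates $\mathbf x$ with $\tau(\mathbf x,\mathbf Y_b)=j$ whose entries agree with all search answers so far.
- In each active round $t$, he draws a private fair sign $\sigma_{b,j,t}$ and sets every entry on this list to that sign.
- After round $j-2k$, he announces an *alarm* if Alice's answer was $\sigma_{b,j,t}$ in every active round. The search then pauses, and this list becomes the *current list* $\mathcal L_b$.

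Lists of different levels are disjoint, so these rules do not conflict.

**Test of a set $\mathcal B$ of blocks.** There are $k|\mathcal B|$ rounds, which visit the blocks of $\mathcal B$ cyclically. Suppose round $t$ visits block $b$, and let $i$ be the next unused probe of that block.

1. Bob draws fresh private fair signs $\xi_{b'}$ for $b'\in\mathcal B$. Let $\xi$ be their product.
2. For each $b'\in\mathcal B$, he publishes a table $u_{b'}$ with default mean $0$, whose entries on $\mathcal L_{b'}$ equal $\xi_{b'}$.
3. He publishes two tables $F_{+1},F_{-1}$ of block $b$, with default mean $\phi(x_i)$ at $\mathbf x$. The entries of $F_\xi$ on $\mathcal L_b$ are planted with mean $\theta(x_i,Y_{b,i})$.
4. Alice computes $u=\prod_{b'}u_{b'}(\mathbf X_{b'})$ and answers $a=F_u(\mathbf X_b)$. Bob records the *score* $a\,\psi(Y_{b,i})$.
5. If the first $t$ scores sum to more than $\mu t/2$, Bob announces a *challenge*, and Alice answers with all the signs $u_{b'}(\mathbf X_{b'})$. If one of them differs from $\xi_{b'}$, Bob announces the first such $b'$. Its list is *rejected*, and the test ends.

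The test *passes* if no list is rejected.

**Main procedure.** First play $t_0$ search rounds in every block. Then proceed as follows.

- **Step 1.** For each block $b$ without a current list, resume its search until the next alarm, and test $\{b\}$. Repeat until a test passes.
- **Step 2.** Test $\{1,\dots,B\}$. If a list is rejected, return to Step 1.
- **Step 3.** For each $b$, consider the $2k$ rounds that visited $b$ in its last single test and in the last joint test. Bob keeps those $\mathbf x\in\mathcal L_b$ for which $F_\xi(\mathbf x)$ equals Alice's answer in all these rounds. The parties apply Lemma 2 to the remaining list.

The parties abort if a search runs out of levels, or if the total number of alarms exceeds $D$. There are thus at most $D$ single tests and $D$ joint tests. So the probes never run out, and there are at most $2DBk\le m^{0.05}$ test rounds.

The purpose of the tables $u_{b'}$ is to make one wrong list bias every round of the joint test. This amplifies the reliability while keeping each list small enough to hide.

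### C. Analysis

A list of block $b$ is *true* if its level is $\tau_b$, which is equivalent to its containing $\mathbf X_b$. A test is *true* if all its lists are true. Other lists and tests are *false*. If $\tau_b\in\mathcal J$, the true list raises an alarm when it is reached and is never rejected. The search of block $b$ then ends by round $\tau_b-2k$.

We split the randomness before Step 3 into the following parts.

- $V$ consists of $\mathbf Y$ and Bob's private signs $\sigma$ and $\xi$.
- $\Gamma$ is the sequence of Bob's announcements (alarms, challenges and rejections, with their times).
- $\Omega_0$ consists of the tables of the first $t_0$ search rounds.
- $A$ consists of *Alice's entries* in the later tables, that is, the entry at $\mathbf X_b$ of each table of block $b$.
- $\Omega$ consists of all other entries of the later tables.

Generate Alice's search entries in advance, including those of rounds that are never played. Let $\mathcal F$ be the set of pairs $(b,j)$, with $j\in\mathcal J\setminus\{\tau_b\}$, that would raise an alarm if reached. Put $G=(\boldsymbol\tau,\mathcal F)$, and call $S=(G,\Gamma,A)$ the *trace*.

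Whether one of Alice's entries lies on a list depends only on the level of that list. Bob's announcements depend only on $V$ and on Alice's answers after round $t_0$. Hence the trace can be generated before $\Omega_0$ and $\Omega$. This gives two properties.

**(P1)** Given $(\mathbf X,\mathbf Y)$, the law of $S$ depends only on $\boldsymbol\tau$ and the probes. Alice's search entries are independent fair signs. Independently of them, each $(b,j)$ with $j\in\mathcal J\setminus\{\tau_b\}$ lies in $\mathcal F$ independently with probability $2^{-r_j}$.

**(P2)** $\Omega_0$ is independent of $(\mathbf X,V,S)$. Given $(\mathbf X,V,S,\Omega_0)$, the entries of $\Omega$ are drawn in chronological order by Bob's rule, independently for different candidates.

A wrong candidate $\mathbf x\ne\mathbf X_b$ of level $j$ is not planted before the list of level $j$ is formed. Given $(\mathbf X,V,S)$, it therefore enters that list, if the list is formed, with probability
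$$2^{-(j-2k-r_j)}\le2^{2k+r_j}\,p(\mathbf x|\mathbf Y_b), \tag{5}$$
independently of the other candidates.

For a true test, let $N$ be the index of its last challenged round, or $0$ if there is none. For a false test, let $N$ be the number of rounds played. Define the *overhead*
$$Z=\sum_{\text{tests}}|\mathcal B|(1+N).$$

The next four lemmas are proved in the appendices. The first two concern reliability and the number of answers.

**Lemma 5.** *We have $\mathbb EZ=O(B)$. The probability of aborting, or of reaching Step 3 with a false list, is at most $m^{-\kappa B}$.*

**Lemma 6.** *The expected number of wrong candidates that Bob keeps in Step 3 is $O(1)$ in each block.*

The other two say that the planting is hidden, even from someone who knows $\mathbf X$. The value $\gamma$ of $\Gamma$ determines which tables are published, and their default means. For any collection of entries, let $R_\gamma(\cdot)$ be its probability when all entries are independent with their default means.

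**Lemma 7.** *There is a constant $C_0$ such that, for every value $\mathbf x$ of $\mathbf X$ that can occur on $\mathcal T$, and every trace $s=(\boldsymbol\tau,\mathcal F,\gamma,\alpha)$,*
$$P(s|\mathbf x)\le(C_0/\sqrt m)^B\,P(\mathcal F|\boldsymbol\tau)\,R_\gamma(\alpha).$$

Say that the lists are *short* if, in each block, the lists formed contain at most $m^{0.85}$ wrong candidates in total. For a value $v$ of $V$ that is possible given $(\mathbf X,S)$, define
$$\Lambda(v)=\frac{P(\Omega\mid\mathbf X,S,\Omega_0,V=v)}{R_\Gamma(\Omega)}\,\mathbf 1\{\text{the lists computed from }v\text{ are short}\},$$
and let $\bar\Lambda=\sum_vP(v|\mathbf X,S)\Lambda(v)$.

**Lemma 8.** *We have $\mathbb E\bar\Lambda\le2$.*

We also use the following Chernoff bound: a sum of independent indicators with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$.

*Proof of Theorem 4.* If Step 3 is reached with true lists, then $u=\xi$ in all the rounds used there. Hence each $\mathbf X_b$ is kept and is recovered. Lemma 5 gives the error bound. By Lemmas 2 and 6, Step 3 leaks $O(B)$. It remains to bound $I(\mathbf X;W)$, where $W$ is the transcript before Step 3.

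Let $\mathcal E$ be the event that $\mathcal T$ holds and the lists are short. By (2) and (5), the conditional mean number of wrong candidates on the lists of a block is $O(m^{0.8})$. The Chernoff bound gives $\mathbb P(\mathcal E^c)\le2^{1-m^{0.1}}$.

Let $T$ be the number of signs that Alice sends in $W$. It is a function of $\Gamma$. On $\mathcal T$, the search of block $b$ uses at most $\tau_b-2k$ answers. Each block takes part in at most one true single test and one true joint test, which together visit it $2k$ times. Challenges and false tests use at most $2Z$ further answers. Hence
$$T\le\sum_b\tau_b+2Z\quad\text{on }\mathcal T. \tag{6}$$

Given $G$, the sequence $\Gamma$ is determined by the announcements made in tests. Describe each test by $N$ in unary, then $N$ bits for the challenges, and then $|\mathcal B|$ bits for the outcome. This description is prefix-free, so
$$H(\Gamma|G)\le2\,\mathbb EZ. \tag{7}$$

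Define a probability distribution for $(G,W)$ by
$$R(g,w)=P(g,\gamma)\,2^{-T}R_\gamma(\text{all tables in }w).$$
The triple $(\mathbf x,g,w)$ determines $(s,\omega_0,\omega)$. By (P2),
$$P(g,w,\mathcal E\mid\mathbf x)\le P(s|\mathbf x)\,R_\gamma(\omega_0)\,R_\gamma(\omega)\,\bar\Lambda .$$
The tables consist exactly of $\omega_0$, $\alpha$ and $\omega$. Lemma 7 therefore gives, for values occurring on $\mathcal E$,
$$\frac{P(g,w,\mathcal E\mid\mathbf x)}{R(g,w)}\le\frac{2^T(C_0/\sqrt m)^B\,\bar\Lambda}{P(\boldsymbol\tau)\,P(\gamma|g)}. \tag{8}$$

Let $\tilde W=(G,W)$ on $\mathcal E$, and $\tilde W=\mathbf X$ on $\mathcal E^c$. Then $H(\mathbf X|\tilde W)\le H(\mathbf X|G,W,\mathbf 1_{\mathcal E})\le H(\mathbf X|W)$. Also, $I(\mathbf X;\tilde W)\le\mathbb E\log[P(\tilde W|\mathbf X)/R'(\tilde W)]$ for any distribution $R'$. Take $R'$ to be the equal mixture of $R$ and the uniform distribution on $\mathcal X^{mB}$. By (8) and $\log t\le t$,
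$$\begin{aligned}I(\mathbf X;W)\le{}&1+\mathbb P(\mathcal E^c)\,mB\log|\mathcal X|+\mathbb E[T\mathbf 1_{\mathcal E}]+H(\Gamma|G)+\mathbb E\bar\Lambda\\&+H(\boldsymbol\tau)+\mathbb P(\mathcal E)\,B\log(C_0/\sqrt m).\end{aligned}$$
The first line is at most $mBh+O(B)$, by (6), (7), Lemmas 5 and 8, and $\mathbb E\tau_b\le mh+1$. Each $\tau_b$ is an integer with variance $O(m)$, so $H(\tau_b)\le\frac12\log m+O(1)$. The second line is therefore at most $O(B)$. ∎

## V. General Memoryless Model

We now combine the two cases.

**Theorem 9.** *For every distribution $p$ on finite alphabets, there are $c,C>0$ such that, for all $n\ge2$ and $2^{-n^c}\le\epsilon\le1$, the pair*
$$\left(\epsilon,\ \ nI(X;Y)-C\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)\right)$$
*is achievable. Moreover, Alice's key is exactly randomly stopped given the transcript.*

*Proof.* Theorem 3 covers singular sources. For bounded $n$, the empty key suffices if $C$ is large. So let $p$ be nonsingular and $n$ large. Take
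$$c=\frac\kappa3,\qquad B=\Big\lceil\frac2\kappa\cdot\frac{\log(n/\epsilon)}{\log n}\Big\rceil,\qquad m=\lfloor n/B\rfloor .$$
Then $m\ge\sqrt n$ and $1/\kappa\le B\le n^{\kappa/2}\le m^\kappa$. Apply Theorem 4 to the first $mB>n-B$ samples. The error probability is at most $n^{-\kappa B/2}\le\epsilon/n$. The entropy of Alice's samples given the transcript is at least
$$mB\,I(X;Y)-O(B)\ge nI(X;Y)-O(B).$$
Lemma 1, applied to these samples, loses a further $O(1)$ bits. ∎

Together with the converse of [5], this gives the following.

**Corollary 10.** *For every finite source and every $d>0$,*
$$\ell_n^*(\epsilon)=nI(X;Y)+O(1)$$
*uniformly over $n^{-d}\le\epsilon\le1$. The constant depends only on $p$ and $d$.*

The corresponding statement for the keys of [4] is false. There, the key length $L$ is a function of each party's observation and the transcript $W$. For every $l$, the law of $(K_A,K_B,W)$ given $L=l$ must be within total variation distance $\epsilon$ of an ideal law. In the ideal law, the keys are equal, uniform on $\{0,1\}^l$ and independent of $W$, and $W$ keeps its law given $L=l$. The resulting loss resembles that of Elias's extractor [12].

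**Proposition 11.** *Let $X=Y$ be nonuniform on its support. Under the criterion of [4] with $\epsilon\le1/n$, we have $\mathbb EL\le nH(X)-\frac12\log n+O(1)$.*

*Proof.* By maximal coupling, there is an event $\mathcal G\subseteq\{K_A=K_B\}$ with $\mathbb P(\mathcal G|L=l)\ge1-1/n$ and $P(\mathcal G,K_A=z,w,l)\le2^{-l}P(w,l)$. Given $(\mathbf x,w)$, the two keys are independent, with distributions $q_A,q_B$ say. Bounding a minimum by a geometric mean,
$$P(\mathcal G,\mathbf x,w,l)\le\sum_z\sqrt{2^{-l}P(w,l)\,P(\mathbf x,w,l)\,q_A(z)q_B(z)}\le\sqrt{2^{-l}P(w,l)\,P(\mathbf x,w,l)}.$$
Let $J=\lceil-\log p(\mathbf X)\rceil$. By the Berry–Esseen theorem, $O(2^j/\sqrt n)$ sequences have $J=j$. Summing the last display with the Cauchy–Schwarz inequality gives
$$\mathbb P\big(\mathcal G,\ L-J+\tfrac12\log n\ge t\big)=O(2^{-t/2}).$$
Hence $(1-1/n)\,\mathbb EL\le\mathbb E[L\mathbf 1_{\mathcal G}]\le nH(X)-\frac12\log n+O(1)$, which gives the result. ∎

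## VI. Conclusion

For every finite memoryless source, randomly-stopped keys come within a constant of the mutual information, even with polynomially small error probability. Some restriction on $\epsilon$ is unavoidable. If $p$ has full support and $\epsilon=0$, the views consistent with a transcript form a rectangle, so the common key is determined by the transcript and must be empty. We do not know whether the term $\log(1/\epsilon)/\log n$ is necessary, or whether a constant gap is possible with efficient computation.

## Appendix A: Proof of Lemma 5

**Reduction to independent probes.** The joint type of a block determines its level. Given the type, the probes are a sample without replacement. On $\mathcal T$, each draw therefore takes a value $(x,y)$ in the support with conditional probability at most $(1+O(m^{-0.45}))p(x,y)$. There are at most $m^{0.05}$ draws in total, so the law of all the probes is at most twice the i.i.d. law.

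Consider the *ideal experiment* in which $\boldsymbol\tau\in\mathcal J^B$ is fixed, the probes are i.i.d. from $p$, and the trace is generated as in (P1). For any nonnegative function $\Phi$, the expectation $\mathbb E[\Phi(S)\mathbf 1_{\mathcal T}]$ is at most twice the largest ideal expectation of $\Phi(S)$. We work in the ideal experiment until the last paragraph.

**One test.** Condition on $G$ and on the trace before the test. The unused probes are i.i.d. Imagine that all rounds of the test are generated, even after a rejection. The scores are then independent and lie in $[-1,1]$. By (1), their means are as follows.

- In a true test, $u=\xi$ and the answer is planted, so the mean is $0$.
- If the visited block has a false list, the answer is not planted, so the mean is $2\mu$.
- If the visited block has a true list but another list is false, then $u\xi$ is a fair sign independent of the probe, so the mean is $\mu$.

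By Hoeffding's inequality, round $t$ of a true test is challenged with probability at most $e^{-\mu^2t/8}$. The same bound holds for the probability that round $t$ of a false test is not challenged.

In a false test, fix a block $b'$ with a false list. In each round, independently, $u_{b'}(\mathbf X_{b'})\ne\xi_{b'}$ with probability $\frac12$. If the test survives $t$ rounds, then either some round in $(t/2,t]$ is not challenged, or none of these rounds has such a mismatch. Thus
$$\mathbb P(\text{a false test survives }t\text{ rounds})\le\sum_{t'>t/2}e^{-\mu^2t'/8}+2^{-t/2}=O(2^{-\lambda t}). \tag{9}$$
For both kinds of test, the conditional mean of $N$ is therefore $O(1)$.

**All tests.** There are at most $B+|\mathcal F|$ single tests, and $\mathbb E|\mathcal F|=O(B)$ by (2). They contribute $O(B)$ to $\mathbb EZ$.

There is at most one true joint test. A false joint test either rejects a false list or is the last test. So the number of false joint tests is at most the number of false lists that pass their single test. Since $2^{-\lambda k}\le m^{-2\kappa}$, (9) shows that this number has mean $O(Bm^{-2\kappa})=O(1)$. The joint tests therefore also contribute $O(B)$ to $\mathbb EZ$.

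An abort requires $|\mathcal F|>D-B\ge D/2$, which has probability at most $2^{-D/2}$ by the Chernoff bound. By (9), some false joint test passes with probability $O(2^{-\lambda Bk})=O(m^{-2\kappa B})$.

We return to the actual experiment. Since $Z\le m$ always, the event $\mathcal T^c$ contributes $O(1)$ to $\mathbb EZ$. The probability of failure is at most
$$2^{-m^{0.1}}+2^{1-D/2}+O(m^{-2\kappa B})\le m^{-\kappa B},$$
because $1\le\kappa B\le m^{0.01}$. ∎

## Appendix B: Proof of Lemma 6

No candidates are kept after an abort. Otherwise, condition on $(\mathbf X,V,S)$. Let $j$ be the level of the final list of block $b$, and write $\mathbf y=\mathbf Y_b$. Let $\Pi$ be the set of $2k$ probes used for this block in Step 3, and let $a_i$ be the answer at probe $i$.

By (P2), a wrong member $\mathbf x$ of the list is kept with probability $\prod_{i\in\Pi}\frac12(1+a_i\theta(x_i,y_i))$. By (5), the conditional mean number kept is at most
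$$2^{r_j}\sum_{\mathbf x}p(\mathbf x|\mathbf y)\,\mathbf 1\{\tau(\mathbf x,\mathbf y)=j\}\prod_{i\in\Pi}\big(1+a_i\theta(x_i,y_i)\big).$$
Sum first over the non-probe positions, which gives a factor $O(m^{-1/2})$ by (3). Each remaining factor averages to $1$ by (1). The conditional mean is thus $O(2^{r_j}/\sqrt m)$.

By Lemma 5, the probability of reaching Step 3 with $j\ne\tau_b$ is at most $1/m$. By (2), the unconditional mean is at most $O(m^{-1/2})\big(\mathbb E\,2^{r_{\tau_b}}+m^{-1}O(m^{0.7})\big)=O(1)$. ∎

## Appendix C: Proof of Lemma 7

Fix $\mathbf x$ and $s$. Then $(\boldsymbol\tau,\gamma)$ determines the sequence of rounds, the probe used in each test round, and which lists are true. Given $(\mathbf x,\mathbf y,g)$, we bound the probability of $(\gamma,\alpha)$ by dropping the requirement that Bob's announcements agree with $\gamma$. What remains is a product, over the rounds, of the probabilities of Alice's entries.

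By (P1), each search round contributes $\frac12$, which is its default probability.

Consider a test round that uses probe $i$ of block $b$, and write $(x_i,y_i)$ for the values there. Its factor depends on $\mathbf y$ only through $\theta(x_i,y_i)$. It is an affine function of this number, because at most one of Alice's two entries in $F_{+1},F_{-1}$ is planted. Averaging over $y_i\sim p(\cdot|x_i)$ therefore replaces $\theta(x_i,y_i)$ by $\phi(x_i)$. Both entries then have their default means, whatever Bob's private signs are. The entries $u_{b'}(\mathbf x_{b'})$ are independent fair signs, whether planted or not. So the averaged factor is exactly the default probability of Alice's entries in this round.

To bound $P(s|\mathbf x)$, multiply the product by $P(\mathcal F|\boldsymbol\tau)$ and by the indicator that the levels equal $\boldsymbol\tau$, and average over $\mathbf y\sim p(\cdot|\mathbf x)$. By (4), averaging the indicator over the non-probe positions gives at most $(C_0/\sqrt m)^B$. Each probe appears in at most one factor, so averaging the product over the probes gives $R_\gamma(\alpha)$. ∎

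## Appendix D: Proof of Lemma 8

Draw $V'$ from $P(\cdot|\mathbf X,S)$, conditionally independently of $(V,\Omega_0,\Omega)$, and let $\mathbf Y'$ be its source component. Then $\mathbb E\bar\Lambda=\mathbb E\Lambda(V')$. Define
$$\mathcal M_b(\mathbf y)=\{\mathbf x\ne\mathbf X_b:\ \tau(\mathbf x,\mathbf y)\in\mathcal J,\ \ \mathbf x\text{ and }\mathbf X_b\text{ agree in the first }t_0\text{ tables of block }b\}.$$
If Bob observes $\mathbf y$ in block $b$, he plants entries of $\Omega$ only at members of $\mathcal M_b(\mathbf y)$. Let $\mathcal C$ be the event that $\mathcal M_b(\mathbf Y_b)\cap\mathcal M_b(\mathbf Y_b')\ne\emptyset$ for some $b$.

**Outside $\mathcal C$.** Condition on $(\mathbf X,S,V,V',\Omega_0)$, which determines whether $\mathcal C$ occurs. By (P2), the likelihood ratio in $\Lambda(V')$ depends only on the entries at members of the sets $\mathcal M_b(\mathbf Y_b')$. Outside $\mathcal C$, these entries have their default law, so the ratio has conditional mean $1$. Hence $\mathbb E[\Lambda(V')\mathbf 1_{\mathcal C^c}]\le1$.

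**On $\mathcal C$.** Each member of a list is planted in $O(m^{0.05})$ tables. With short lists, the number of planted entries is thus $O(Bm^{0.9})=O(m^{0.91})$. Every default probability is at least $\frac14$, so $\Lambda(V')\le2^{O(m^{0.91})}$ always.

**The probability of $\mathcal C$.** Suppose first that $\mathbf Y$ and $\mathbf Y'$ were drawn independently from $p(\cdot|\mathbf X)$. Let $\eta(\mathbf x)$ be the probability of $\mathcal C$ in that case, given $\mathbf X=\mathbf x$. A candidate $\mathbf z$ whose levels given $\mathbf y$ and $\mathbf y'$ both lie in $\mathcal J$ satisfies
$$\sqrt{p(\mathbf z|\mathbf y)\,p(\mathbf z|\mathbf y')}\ge2^{-mh-m^{0.6}}.$$
If $\mathbf z\ne\mathbf X_b$, it agrees with $\mathbf X_b$ in the first $t_0$ tables with probability $2^{-t_0}$. The union bound gives
$$\mathbb E\,\eta(\mathbf X)\le B\,2^{3m^{0.6}+1}\beta^m,\qquad\beta:=\mathbb E\sum_x\sqrt{p(x|Y)\,p(x|Y')},$$
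where $Y,Y'$ are conditionally i.i.d. given $X$. The sum is always at most $1$. It is less than $1$ when $(Y,Y')=(y_0,y_1)$, which has positive probability. Hence $\beta<1$.

In fact $\mathbf Y$ and $\mathbf Y'$ are conditionally i.i.d. given $(\mathbf X,S)$. We have $P(\mathbf y|\mathbf x,s)\le p(\mathbf y|\mathbf x)/P(s|\mathbf x)$, and $\Omega_0$ is independent of $(\mathbf X,S,V,V')$. Therefore
$$\mathbb P(\mathcal C\mid\mathbf x,s)\le\min\Big\{1,\ \frac{\eta(\mathbf x)}{P(s|\mathbf x)^2}\Big\}\le\frac{\sqrt{\eta(\mathbf x)}}{P(s|\mathbf x)}.$$
The trace takes at most $2^{O(m^{0.61})}$ values. Indeed, $G$ is described by $O(Bm^{0.6})$ bits, there are $O(Bm^{0.6})$ search rounds after round $t_0$, and each of the at most $m^{0.05}$ test rounds adds $O(B)$ bits. Averaging over $s$ and $\mathbf x$, and using Jensen's inequality, gives
$$\mathbb P(\mathcal C)\le2^{O(m^{0.61})}\beta^{m/2}.$$
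Combining the three parts, $\mathbb E\bar\Lambda\le1+2^{O(m^{0.91})}\beta^{m/2}\le2$ for large $m$. ∎
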